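# The Exact Price of Optimising Non-additive Functions via Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models are a standard way to scale Bayesian optimisation to high dimensions, and they are routinely applied to functions which are not additive. Existing guarantees for this case multiply the distance $\epsilon$ to the additive class by a factor which grows with the dimension or the number of queries. We determine the correct factor for functions of finite smoothness. With $M$ groups and arbitrary interactions between them, it is exactly $2M/k$ when the budget resolves $k$ groups jointly but not $k+1$. If no interaction involves more than $p$ groups, it is at most $8\lfloor p^2/4\rfloor$ in every dimension. This constant is optimal as $M\to\infty$: unconditionally when the budget cannot resolve pairs of groups, and for all polynomial time algorithms under the planted clique hypothesis. One algorithm attains both factors. It is not told the decomposition, and it runs in polynomial time for bounded group size. We also prove an oracle inequality, valid for every smooth function, which selects the group size and the decomposition automatically.

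## 1 Introduction

Consider maximising an expensive function $f$ of $D$ variables from noisy evaluations. Without structure, the number of evaluations needed is exponential in $D$. Kandasamy, Schneider and Póczos (2015) proposed modelling $f$ as a sum of $M$ functions on disjoint groups of at most $d$ variables. In their experiments this worked well even when $f$ was not additive. They asked for an analysis of the bias, variance and computational cost of doing so, and for a way to choose $d$ and $M$.

Two obstacles stand in the way. **The first is that optimisation amplifies approximation error.** If $f$ is uniformly within $\epsilon$ of an additive function, general results on misspecified bandits give a regret of $\epsilon$ times the square root of the complexity of the model. When every variable takes part in some weak interaction, $\epsilon$ is a fixed fraction of the range of $f$, and such a bound is vacuous for large $D$. **The second is that there is no true decomposition to recover.** We must compete with the best of exponentially many wrong models, without searching through them.

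**Our contributions** are as follows.

1. We give an algorithm, Add-Overlay, which competes with all decompositions at once and only manipulates functions of a few variables.
2. If interactions involve at most $p$ groups, its bias is at most $8\lfloor p^2/4\rfloor\epsilon$ for every $D$. For bounded $p$, its statistical error is within a logarithm of the optimal error for an *exactly* additive function with a *known* decomposition.
3. For arbitrary smooth $f$, we show that the bias is governed by $\sum_{q\le\sqrt M}q\,\epsilon_q$, where $\epsilon_q$ is the distance from $f$ to functions with interactions of order $q$.
4. We prove matching statistical and computational lower bounds. They identify the minimax regret, with its leading constant, in the regimes of Table 1.

## 2 Related Work

Additive Bayesian optimisation has been extended to learned decompositions (Gardner et al., 2017) and to overlapping groups (Rolland et al., 2018). For exactly additive functions, guarantees appear in Mutný and Krause (2018) and, for univariate components, in Cai and Pu (2022). The regret analysis of Kandasamy et al. (2015) has a gap which its authors acknowledge. Nothing here depends on it.

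In linear bandits, misspecification can be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). Chierichetti et al. (2015) found the same effect in learning nearly additive set functions. For a given kernel, Bogunovic and Krause (2021) obtain the factor $\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain. For additive Matérn kernels this grows with $M$ and polynomially with $T$. Maran and Szepesvári (2026) sharpen such guarantees, again for a given kernel. These results allow a non-smooth residual, whereas we take $f$ itself to be smooth. Ziomek and Bou-Ammar (2023) treat wrong decompositions directly, but their cumulative regret bound multiplies the total mismatch by $\sqrt{T\gamma_T}$.

| Interactions between groups | Resources | Optimal multiplier of $\epsilon$ |
|---|---|---|
| Arbitrary | Budget resolves $k$ groups, not $k+1$ | $2M/k$ |
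| Order $p$, $M\to\infty$ | Budget resolves one group, not two | $8\lfloor p^2/4\rfloor$ |
| Order $p$, $M$ large | Budget resolves $k<p$ groups, not $k+1$ | $\Theta((p/k)^2)$ |
| Order $p$, $M\to\infty$ | Polynomial time (planted clique hypothesis) | $8\lfloor p^2/4\rfloor$ |

*Table 1. The price of non-additivity. See Theorem 4, Corollary 7 and Theorem 8.*

We borrow several tools. Symmetrisation followed by Markov's inequality bounds the sensitivity of a bounded polynomial of degree $p$ by $O(p^2)$ (Nisan and Szegedy, 1994; Filmus et al., 2016). Our bias bound is a sharp variant of this fact. The scale $(k/p)^2$ is familiar from incomplete polynomials (Lorentz, 1977). Deducing global quality from the absence of profitable deviations follows Roughgarden (2015). Removing such deviations by playing a stationary distribution follows Blum and Mansour (2007) and Gordon et al. (2008). Our stationary distribution is a discrete form of Matheron's dead leaves model, sampled as in Kendall and Thönnes (1999). The weight update uses the quadratic of Catoni (2012). The lower bounds combine bump functions (Scarlett et al., 2017) with an optimum hidden behind a flat function of the overlap (Feige et al., 2011; Huang et al., 2021).

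Section 3 sets up the problem. Section 4 presents the algorithm and the results, and Section 5 gives examples. Proofs are in the appendices.

## 3 Problem Statement & Set up

Let $f:[0,1]^D\to\mathbb R$, with $D\ge2$, have a maximiser $x_*$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise. After $T\ge2$ adaptive queries the algorithm recommends a point $\hat x$. Its expected simple regret is $S_T=f(x_*)-\mathbb Ef(\hat x)$. We write $x[U\leftarrow a]$ for $x$ with its coordinates in $U$ replaced by those of $a$, and $\|\cdot\|$ for the supremum norm.

**Assumption 1.** Let $\nu,L>0$ and $\nu_0=\lceil\nu\rceil-1$. Every univariate slice $\varphi(u)=f(x[i\leftarrow u])$ satisfies
$$|\varphi(u)-\varphi(v)|\le L|u-v|^{\min(\nu,1)},\qquad |\varphi^{(\nu_0)}(u)-\varphi^{(\nu_0)}(v)|\le L|u-v|^{\nu-\nu_0}.$$

All objectives in this paper satisfy Assumption 1, and $\nu,L,\eta$ are known. Put $\sigma^2=\eta^2+DL^2$ and
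$$\rho_s=L\Big(\frac{\sigma^2}{L^2T}\Big)^{\frac{\nu}{2\nu+s}},\qquad \bar\rho_s=L\Big(\frac{\sigma^2\log(DT)}{L^2T}\Big)^{\frac{\nu}{2\nu+s}}.$$
These are the usual rates for resolving a function of $s$ variables. The unit variance normalisation of Kandasamy et al. (2015) corresponds to $L\asymp D^{-1/2}$ and $\sigma\asymp\eta\asymp1$. The range of $f$ is then $O(\sqrt D)$, and $M\rho_d$ approaches $M/\sqrt T$ for large $\nu$.

**Measuring non-additivity.** A *decomposition* $\pi=\{G_1,\dots,G_M\}$ is a partition of the coordinates into groups. We write $M$ for its number of groups and $d$ for the size of its largest group.

**Definition 2.** A function has *order at most $q$* with respect to $\pi$ if it is a sum of bounded measurable functions, each depending on at most $q$ groups. Let $\epsilon_q(f,\pi)$ be the infimum of $\|f-g\|$ over such functions $g$.

Order one means additive, so $\epsilon_1$ is the error of the best additive approximation. Every function has order at most $M$.

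Our starting point is an identity. Given points $x$ and $x'$, let $H_f(n)$ be the average of $f$ over the $\binom Mn$ points obtained from $x$ by copying $n$ groups from $x'$. For $H:\{0,\dots,M\}\to\mathbb R$ define
$$\Gamma(H)=H(M)-H(0)-M\big(H(1)-H(0)\big).$$
Taking $x'=x_*$ gives
$$f(x_*)-f(x)=\sum_{j=1}^M\big[f(x[G_j\leftarrow x_*])-f(x)\big]+\Gamma(H_f).\tag{1}$$
The last term vanishes for additive $f$ and will be the bias. The algorithm has to make the sum small, without knowing the $G_j$.

Block coordinate ascent is the obvious way to attempt this. However, it tests the roughly $D^d$ candidate groups separately, and starts again after every improvement. We want each query to inform us about all candidate groups, and we want to update all of them together.

## 4 Algorithm

The algorithm has two parts. The first uses two queries to estimate the gain from every change of at most $s$ coordinates. The second turns these estimates into a distribution on $[0,1]^D$. Besides $s\le D$, there is an integer parameter $P\ge1$.

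### 4.1 Inference on All Candidate Groups

**Interpolation.** Let $K=\lceil(L/\bar\rho_s)^{1/\nu}\rceil$. Split $[0,1]$ into $K$ equal intervals and place $\nu_0+1$ equally spaced nodes inside each. Let $Z$ be the set of nodes and $(\ell_z)_{z\in Z}$ the piecewise Lagrange basis. Then $\sum_z\ell_z=1$ and $\sum_z|\ell_z|\le\Lambda$, where $\Lambda\ge1$ depends only on $\nu$. By Taylor's theorem, interpolating a slice of $f$ incurs error at most $(1+\Lambda)LK^{-\nu}$.

**Moves.** A *move* is a pair $b=(U,a)$ with $1\le|U|\le s$ and $a\in\{0,1/J,\dots,1\}^U$, where $J=\lceil K^{\max(\nu,1)}\rceil$. Write $x[b]=x[U\leftarrow a]$. The set $\mathcal B$ of moves has size at most $(D(J+1))^s$.

**Probes.** A *$\theta$-probe* of $x$ is the point $x[I\leftarrow z]$, where $I$ contains each coordinate independently with probability $\theta$, and the $z_i$ are independent and uniform on $Z$. Let $N_\theta f(x)$ be the mean of $f$ at such a probe.

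A probe changes many coordinates, so we extrapolate to $\theta=0$. Let $\theta_0<\dots<\theta_P$ be the Chebyshev extreme points of $[1/(4P^2),1]$, and let $\lambda_l$ be the value at $0$ of their $l$th Lagrange polynomial. Define
$$\tilde f=\sum_l\lambda_lN_{\theta_l}f.$$
Lemma 11 shows that $\|\lambda\|_1\le5/3$, and that $\tilde f=f$ if $f$ is a sum of functions of at most $P$ coordinates each.

**The estimator.** Given $x$, draw $l$ with probability $|\lambda_l|/\|\lambda\|_1$ and set $\theta=\theta_l$. Query two independent $\theta$-probes of $x$, obtaining $y$ and $y'$. With $(I,z)$ taken from the first probe, put
$$\omega_i(u)=\mathbf 1\{i\in I\}\Big(\frac{1-\theta}{\theta}|Z|\,\ell_{z_i}(u)+1\Big),$$
$$\hat g(U,a)=\|\lambda\|_1\operatorname{sign}(\lambda_l)\,(y-y')\Big(\prod_{i\in U}\omega_i(a_i)-1\Big).\tag{2}$$
For every move $b$, this is a nearly unbiased estimate of $\tilde f(x[b])-\tilde f(x)$. Its second moment is at most $V=6s\sigma^2(16\Lambda^2P^2|Z|)^s$ (Lemma 12). The number of candidate groups does not appear in $V$.

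### 4.2 The Add-Overlay Algorithm

We maintain a positive probability vector $w$ on $\mathcal B$. Moves overlap and disagree, so we need a rule for assembling them into a point. Draw $b_1,b_2,\dots$ independently from $w$, and give each coordinate its value in the first move which covers it. We call the result an *overlay* drawn from $w$.

Only the order of first appearances matters. We can therefore sample an overlay by giving each move an independent exponential clock of rate $w(b)$, and letting each coordinate follow the earliest clock which covers it.

Applying $b_1$ to the overlay of $b_2,b_3,\dots$ gives the overlay of $b_1,b_2,\dots$, and these two overlays have the same law. Hence, for every function $F$,
$$\mathbb E_x\sum_{b}w(b)\big[F(x[b])-F(x)\big]=0.\tag{3}$$
So the $w$-average move gains nothing, whatever the interactions are. Multiplicative weights then ensure that no single move gains much.

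> **Algorithm 1: Add-Overlay$(s,P)$**
>
> Let $w_1$ be uniform on $\mathcal B$, $n=\lfloor T/2\rfloor$ and $\gamma=\sqrt{\log|\mathcal B|/(nV)}$.
>
> For $t=1,\dots,n$:
> 1. Draw an overlay $x_t$ from $w_t$.
> 2. Query two probes of $x_t$ and compute $\hat g_t(b)$ for all $b$ by (2).
> 3. Set $w_{t+1}(b)\propto w_t(b)\big(1+\gamma\hat g_t(b)+\gamma^2\hat g_t(b)^2/2\big)$.
>
> Return $\hat x=x_t$ for a uniformly random $t\le n$.

For fixed $s$ and $\nu$, a round takes $O(|\mathcal B|)$ operations, which is polynomial in $D$ and $T$.

**Selecting the group size.** Given an upper limit $\bar d\le D$ and $T\ge4\bar d$, run Add-Overlay$(s,s)$ with budget $T'=\lfloor T/(2\bar d)\rfloor$ for each $s\le\bar d$. Query each output $T'$ times and return the one with the largest average. We call this *adaptive* Add-Overlay.

### 4.3 Main Theoretical Results

We first define and evaluate the quantity which measures the price of non-additivity. We then show that Add-Overlay pays this price and that other algorithms cannot pay less.

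**Definition 3 (Amplification constant).** Let $1\le p,k\le M$. Call $H:\{0,\dots,M\}\to[-1,1]$ *admissible* if it is a polynomial of degree at most $p$ which is affine on $\{0,\dots,k\}$. Let $A(M,p,k)$ be the maximum of $\Gamma(H)$ over admissible $H$.

**Theorem 4.** *Let $a_p=8\lfloor p^2/4\rfloor$.*

1. *$A(M,p,1)\le\min\{a_p,2M\}$, and $A(M,p,1)\to a_p$ as $M\to\infty$.*
2. *$A(M,M,k)=2M/k$ for $k<M$.*
3. *For $k<p$, we have $A(M,p,k)\le50(p/k)^2$ and $\liminf_{M\to\infty}A(M,p,k)\ge(p/k)^2/12$.*

**Theorem 5 (Upper bounds).**

1. *Suppose $f$ is a sum of functions of at most $P$ coordinates each, which always holds for $P=D$. Let $\pi$ be any decomposition with $d\le s$, and let $f$ have order at most $p\le M$ with respect to $\pi$. Then Add-Overlay$(s,P)$ satisfies*
$$S_T\le A(M,p,1)\,\epsilon_1(f,\pi)+CP^sM\bar\rho_s.$$
*If $kd\le s$ and $k\le M$, it also satisfies $S_T\le\frac Mk\big(2\epsilon_1(f,\pi)+CP^s\bar\rho_s\big)$. Here $C$ depends only on $\nu$ and $s$.*

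2. *For every $f$ satisfying Assumption 1, adaptive Add-Overlay satisfies*
$$S_T\le\min_{\pi:\,d\le\bar d}\Big\{80\sum_{1\le q\le\sqrt M}q\,\epsilon_q(f,\pi)+CM\bar\rho_d\Big\},$$
*where $C$ depends only on $\nu$ and $\bar d$.*

The proof, in Appendix B.2, shows that no change of $s$ coordinates improves $\hat x$ much on average, and then applies (1). The next theorem shows that both the bias term and the variance term are necessary, even when the decomposition is revealed.

**Theorem 6 (Lower bounds).** *Let $D=Md$, fix a decomposition $\pi$ into groups of size $d$, and let $T\ge\sigma^2/L^2$. The following hold for every algorithm, with constants depending only on $\nu,d,p$ and an upper bound on $\sigma/\eta$.*

1. *Some additive $f$ has $S_T\ge cM\rho_d$.*

2. *Let $k<p\le M$, $\epsilon>0$ and $\tau=\epsilon/(ML)$. Some $f$ of order at most $p$ with $\epsilon_1(f,\pi)\le\epsilon$ has*
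$$S_T\ge\epsilon\Big(A(M,p,k)-C\tau^{d/\nu}-C\sqrt{\frac{TL^2}{\sigma^2M^{k-1}}}\;\tau^{1+\frac{(k+1)d}{2\nu}}\Big).\tag{4}$$

3. *Let $M\ge4$ and $t_1\ge t_2\ge\dots\ge0$ with $t_1\le c_M\rho_{2d}$, where $c_M>0$ may also depend on $M$. Some $f$ with $\epsilon_q(f,\pi)\le t_q$ for all $q$ has $S_T\ge\frac12\sum_{q\le\sqrt M}q\,t_q$.*

For example, take $L=D^{-1/2}$, $\eta=1$ and $T\le D^k$ with $k<p$. Both error terms in (4) then vanish with $\tau$, uniformly in $D$. So $D^k$ queries cannot reduce the multiplier below a constant times $(p/k)^2$.

Let $\mathcal F$ be the class of $f$ which, for *some* decomposition into $M$ groups of size $d$, have order at most $p$ and $\epsilon_1\le\epsilon$. Let $\mathfrak R=\inf_{\text{algorithms}}\sup_{f\in\mathcal F}S_T$. We write $u\ll v$ for $u/v\to0$.

**Corollary 7 (Minimax regret).** *Fix $\nu$, $d$ and $p\ge2$, and keep $\sigma/\eta$ bounded.*

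1. *Let $M\ge p$ be fixed or growing. If $M\bar\rho_d\ll\epsilon\ll M\rho_{2d}$, then*
$$\mathfrak R=\big(A(M,p,1)+o(1)\big)\epsilon.$$
*In particular, $\mathfrak R=(8\lfloor p^2/4\rfloor+o(1))\epsilon$ if $M\to\infty$.*

2. *Fix $k<p\le M$ as well. If $\bar\rho_{kd}\ll\epsilon\ll\rho_{(k+1)d}$, then*
$$A(M,p,k)-o(1)\le\mathfrak R/\epsilon\le2A(M,p,k)+o(1).$$
*For arbitrary interactions, that is $p=M$, we have $\mathfrak R=(2M/k+o(1))\epsilon$.*

More queries can thus reduce the multiplier below $a_p$. Our last theorem says that this cannot be done efficiently. The *planted clique hypothesis* (see Jerrum, 1992) is used in the following form: no randomised polynomial time test distinguishes, with error probability tending to zero, between $G(n,1/2)$ and $G(n,1/2)$ with a clique planted on $\lceil n^{1/3}\rceil$ random vertices.

**Theorem 8 (Computational optimality).** *Fix $\nu$, $d$, $p\ge2$ and $\delta>0$, and let $L=D^{-1/2}$ and $\eta=1$. Add-Overlay achieves $S_T\le(a_p+\delta)\epsilon$ on $\mathcal F$ in time polynomial in $D$ and $1/\epsilon$. Under the planted clique hypothesis, no algorithm with such a running time achieves $S_T\le(a_p-\delta)\epsilon$ on $\mathcal F$ for all $M$ and $\epsilon$. This holds even if it is given the decomposition and noiseless evaluations.*

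### 4.4 Practical Considerations

**Choice of $P$.** The exact constants need an upper bound $P$ on the number of coordinates in an interaction. For arbitrary interactions we take $P=D$, which costs a factor $D^s$ in the variance term. Theorem 5(2) avoids both the bound and this cost, at the price of a universal factor in the bias.

**Bandits.** Running the algorithm for $n$ queries and then playing its output gives average regret at most $S_n+DLn/T$. Our bias terms therefore carry over to cumulative regret unchanged. We do not claim that the resulting variance term is optimal. The lower bounds carry over too, since a bandit algorithm can recommend a random one of its queries.

## 5 Examples

We report no experiments, but two examples show what a dimension-free multiplier provides. Take $L=D^{-1/2}$ and $\eta=1$, so that the range of $f$ is at most $DL=\sqrt D$.

**Dense weak interactions.** Let $f=g+\frac{\alpha L}{D}\sum_{i<j}h_{ij}(x_i,x_j)$, where $\|h_{ij}\|\le1$ and $g$ is additive over unknown groups of size $d$. Then $p=2$ and $\epsilon_1\le\alpha DL/2$. For any fixed $\delta>0$, Theorem 5(1) gives $S_T\le(4\alpha+\delta)DL$ after $O(D\log D)$ queries. This is far fewer than the number of interactions. A multiplier of $\sqrt M$ would give nothing here for large $D$.

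**A hidden chain.** Let $f$ be a sum of functions of consecutive pairs of coordinates, in an unknown order. Cut the chain into groups of size at most $d$, removing at most $D/d$ links. Up to univariate terms, each removed link is a mixed second difference of $f$, so it is bounded by $2L$. Hence $\epsilon_1\le2DL/d$ and $S_T\le16DL/d+CD\bar\rho_d$. Choosing $d$ large gives regret $\delta DL$ after $O(D\log D)$ queries, for any fixed $\delta>0$.

## 6 Conclusion

**Recommendations.** The group size should balance the bias $\sum_q q\epsilon_q$ against the variance $M\bar\rho_d$, and adaptive Add-Overlay does this automatically. If nothing is known about the interactions, Corollary 7(2) says to merge as many groups as the budget can resolve.

**Summary.** When interactions have bounded order, treating a non-additive function as additive costs a constant multiple of the approximation error in any dimension. We found this constant, attained it efficiently without knowing the decomposition, and showed that it is optimal.

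**Future Work.** A factor of two remains in Corollary 7(2) when $1<k<p<M$. The optimal variance term for cumulative regret is open. Our lower bounds use finite smoothness, and smaller constants may be possible for analytic functions.

## A Some Auxiliary Material

Let $\mathsf T_p$ be the Chebyshev polynomial of degree $p$. For $v\in\mathbb R^M$, let $e_r(v)$ be the average of $\prod_{j\in R}v_j$ over all $r$-element subsets $R$ of $\{1,\dots,M\}$.

A polynomial $H$ of degree at most $p\le M$ on $\{0,\dots,M\}$ can be written uniquely as
$$H(n)=\sum_{r=0}^p\alpha_r\binom nr\Big/\binom Mr.$$
We associate with it the polynomial $\phi(u)=\sum_r\alpha_ru^r$. Each $\alpha_r$ is $\binom Mr$ times the $r$th forward difference of $H$ at $0$. Thus $H$ is affine on $\{0,\dots,k\}$ exactly when $\alpha_r=0$ for $2\le r\le k$. Moreover,
$$\Gamma(H)=\sum_{r\ge2}\alpha_r=\phi(1)-\phi(0)-\phi'(0).\tag{5}$$

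**Lemma 9.**

1. *If $|H|\le1$, then $|\sum_r\alpha_re_r|\le1$ on $[0,1]^M$, $|\phi|\le1$ on $[0,1]$, and $\sum_rr|\alpha_r|\le C_1$ for a constant $C_1$ depending only on $p$.*
2. *For fixed $\phi$, we have $H(n)=\phi(n/M)+O(1/M)$ uniformly in $n$.*
3. *If $h$ has order at most $p$, then $H_h$ is a polynomial of degree at most $p$, and $|H_h|\le\|h\|$.*

*Proof.* The function $\sum_r\alpha_re_r$ is multilinear and equals $H(n)$ at binary vectors with $n$ ones. It is therefore bounded by one on the cube. Its restriction to the diagonal is $\phi$. The coefficient bound follows because all norms on polynomials of degree at most $p$ are equivalent.

Part 2 holds because $\binom nr/\binom Mr=(n/M)^r+O(1/M)$.

For part 3, the value of $h$ is a multilinear polynomial of degree at most $p$ in the indicators of the copied groups. Averaging a monomial of degree $r$ over sets of $n$ groups gives $\binom nr/\binom Mr$. ∎

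**Lemma 10.** *Among polynomials $\phi$ of degree at most $p$ with $|\phi|\le1$ on $[0,1]$, the maximum of $\phi(1)-\phi(0)-\phi'(0)$ is $a_p$. It is attained by $\mathsf T_p(1-2u)$.*

*Proof.* Let $u_j=\sin^2(j\pi/2p)$ for $0\le j\le p$, with Lagrange polynomials $l_j$. Then $-l_0'(0)=\sum_{j\ge1}1/u_j\ge1$. For $j\ge1$,
$$l_j'(0)=\frac1{u_j}\prod_{i\ne0,j}\frac{u_i}{u_i-u_j},$$
so $-l_j'(0)$ has sign $(-1)^j$. Since $u_{p-i}=1-u_i$, we also have $-l_p'(0)=(-1)^p$.

Consequently, when $\phi(1)-\phi(0)-\phi'(0)$ is expanded in the values $\phi(u_j)$, the $j$th coefficient is zero or has sign $(-1)^j$. The maximum is therefore attained by $\mathsf T_p(1-2u)$, which equals $(-1)^j$ at $u_j$. Its value is $(-1)^p-1+2p^2=a_p$. ∎

**Lemma 11.** *We have $\|\lambda\|_1\le5/3$. If $h$ depends only on the coordinates in $U$, then so does $\tilde h$. If also $|U|\le P$, then $\tilde h=h$.*

*Proof.* Since $0$ lies outside the interpolation interval, the $\lambda_l$ alternate in sign. Interpolating the Chebyshev polynomial of that interval gives
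$$\|\lambda\|_1=\mathsf T_P\Big(\frac{1+\theta_0}{1-\theta_0}\Big)=\cosh\Big(2P\operatorname{artanh}\frac1{2P}\Big)\le\cosh(\log3)=\frac53.$$
The function $N_\theta h(x)$ depends only on the coordinates of $x$ in $U$. It is a polynomial in $\theta$ of degree at most $|U|$, and it equals $h(x)$ at $\theta=0$. ∎

## B Proofs of Results in Section 4.3

### B.1 Bounding the Amplification Constant

**Proof of Theorem 4-2.** For any $H$ and any $k\le M$, the triangle inequality gives
$$\Big|H(M)-H(0)-\frac Mk\big(H(k)-H(0)\big)\Big|\le\frac{2M}k\max|H|.\tag{6}$$
For admissible $H$, the expression inside the absolute value is $\Gamma(H)$. If $k<M$, equality is attained by taking $H(n)=1-2n/k$ for $n\le k$ and $H(n)=1$ for $n>k$. Every function on $\{0,\dots,M\}$ is a polynomial of degree at most $M$, so this $H$ is admissible. ∎

**Proof of Theorem 4-1.** The bound $a_p$ follows from (5), Lemma 9(1) and Lemma 10. The bound $2M$ is (6). For the limit, take the $H$ associated with $\mathsf T_p(1-2u)$ and divide it by $\max|H|$, which is $1+O(1/M)$ by Lemma 9(2). ∎

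**Proof of Theorem 4-3.** Let $H$ be admissible. For complex $u$, write $1-2u=(w+w^{-1})/2$ with $|w|\ge1$. Bernstein's inequality gives $|\phi(u)|\le|w|^p$. Since $4|u|=|w^{1/2}-w^{-1/2}|^2$, we have $\sinh(\frac12\log|w|)\le\sqrt{|u|}$. Hence $|\phi(u)|\le e^{2p\sqrt{|u|}}$.

Put $R=(k/2p)^2$. Cauchy's estimate gives $|\alpha_r|\le e^kR^{-r}$, so $|\sum_{r>k}\alpha_r(R/4)^r|\le1$. Evaluating $\phi$ at $R/4$ shows that $|\alpha_1|R/4\le3$. Therefore $\Gamma(H)\le2+48(p/k)^2\le50(p/k)^2$.

For the lower bound, Lemma 9(2) shows that it suffices to exhibit a suitable $\phi$. Let $j=\lceil p/2k\rceil$ and
$$Q(u)=\frac{1-\mathsf T_j(1-2u)}{2j^2u},\qquad \phi(u)=1-j^2u\;\mathbb P\big(\mathrm{Bin}(2k,Q(u))>k\big).$$
At $u=\sin^2\vartheta$ we have $Q=(\sin j\vartheta/(j\sin\vartheta))^2$. Thus $0\le Q\le1$, $Q(0)=1$ and $j^2uQ\le1$ on $[0,1]$.

The binomial probability is at most $2Q$, so $|\phi|\le1$. Near zero this probability is $1-O(u^k)$, so $\phi(u)=1-j^2u+O(u^{k+1})$. The degree of $\phi$ is at most $1+2k(j-1)\le p$, and (5) is at least $j^2-2$. The alternative choice $\phi(u)=u^{k+1}$ gives the value $1$. Finally, $\max\{1,j^2-2\}\ge j^2/3\ge(p/k)^2/12$. ∎

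### B.2 Rates on Add-Overlay

**Lemma 12.** *For every $x$ and every move $b$, the estimator (2) satisfies $\mathbb E\hat g(b)^2\le V$ and*
$$\big|\mathbb E\hat g(b)-(\tilde f(x[b])-\tilde f(x))\big|\le\delta_K:=4s\Lambda^sLK^{-\nu}.$$

*Proof.* Let $b=(U,a)$ and $W=\prod_{i\in U}\omega_i(a_i)$. Condition on $\theta$, and let $X$ be the first probe. Let $\mathcal E_i$ average coordinate $i$ over $Z$, and let $\mathcal P_i$ interpolate in coordinate $i$. For any univariate $\varphi$,
$$\mathbb E[\omega_i(u)\varphi(X_i)]=(1-\theta)\mathcal P_i\varphi(u)+\theta\mathcal E_i\varphi.\tag{7}$$
In particular $\mathbb EW=1$, so $\mathbb E[(y-y')(W-1)]=\mathbb E[Wf(X)]-N_\theta f(x)$.

We have $N_\theta=\prod_i((1-\theta)\mathrm{Id}+\theta\mathcal E_i)$. By (7) and independence, $\mathbb E[Wf(X)]$ is obtained from $N_\theta f(x[b])$ by replacing $\mathrm{Id}$ with $\mathcal P_i$ for each $i\in U$. Operators on different coordinates commute, and each factor has norm at most $\Lambda$. Making the replacements one at a time therefore changes the value by at most $s\Lambda^{s-1}(1+\Lambda)LK^{-\nu}$. Summing with the weights $\lambda_l$ proves the bias bound.

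For the second moment, also condition on the randomness of the first probe in $U$, which determines $W$. Changing one coordinate changes $f$ by at most $L$. By the Efron–Stein inequality, the value of $f$ at each probe then has variance at most $DL^2/4$. The two means differ by at most $sL$. So the conditional mean of $(y-y')^2$ is at most
$$2\eta^2+DL^2/2+s^2L^2\le2s\sigma^2.$$
Also $\mathbb E\omega_i(u)^2\le2\Lambda^2|Z|/\theta+2\theta\le16\Lambda^2P^2|Z|$, and $\mathbb E(W-1)^2\le\mathbb EW^2$. Since $\|\lambda\|_1^2\le3$, the bound $V$ follows. ∎

**Lemma 13.** *For every $U$ with $|U|\le s$ and every $a\in[0,1]^U$,*
$$\mathbb E\big[\tilde f(\hat x[U\leftarrow a])-\tilde f(\hat x)\big]\le CP^s\bar\rho_s.$$

*Proof.* The function $\tilde f$ satisfies the first inequality of Assumption 1 with constant $5L/3$. The claim is therefore trivial if $\bar\rho_s>L$, and we assume $\bar\rho_s\le L$. Rounding $a$ to the grid changes the left side by at most $2sLK^{-\nu}$. So it suffices to treat a move $b$.

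Let $\psi(u)=1+u+u^2/2$, which is positive. We have $\psi(u)\ge e^u$ for $u\le0$ and $\psi(u)\ge1+u$ for $u\ge0$. Thus $\log\psi(u)\ge u-u^2/2$ for all $u$. The final unnormalised weight of $b$ is at most the total weight, that is,
$$\frac1{|\mathcal B|}\prod_t\psi(\gamma\hat g_t(b))\le\prod_t\sum_{b'}w_t(b')\psi(\gamma\hat g_t(b')).$$
Taking logarithms and using $\log(1+u)\le u$ on the right gives
$$\sum_t\Big(\gamma\hat g_t(b)-\frac{\gamma^2}2\hat g_t(b)^2\Big)-\log|\mathcal B|\le\sum_t\sum_{b'}w_t(b')\Big(\gamma\hat g_t(b')+\frac{\gamma^2}2\hat g_t(b')^2\Big).$$
Conditionally on $w_t$, identity (3) and Lemma 12 give $\mathbb E\sum_{b'}w_t(b')\hat g_t(b')\le\delta_K$. Taking expectations, dividing by $\gamma n$ and using Lemma 12 again yields
$$\mathbb E\big[\tilde f(\hat x[b])-\tilde f(\hat x)\big]\le2\delta_K+2\sqrt{V\log|\mathcal B|/n}.$$

The choice of $K$ gives $LK^{-\nu}\le\bar\rho_s$ and $\sigma^2K^s\log(DT)/T\le2^s\bar\rho_s^2$. Since $L\le\sigma$, we also have $K\le2T$, and so $\log|\mathcal B|\le C\log(DT)$. The claim follows. ∎

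**Lemma 14.** *For every bounded $f$, every decomposition and every pair $x,x'$,*
$$|\Gamma(H_f)|\le43\sum_{q\le\sqrt M}q\,\epsilon_q(f,\pi).$$
*If $f$ has order at most $p$, then $|\Gamma(H_f)|\le A(M,p,1)\,\epsilon_1(f,\pi)$.*

*Proof.* For additive $g$, the function $H_g$ is affine, so $\Gamma(H_f)=\Gamma(H_{f-g})$. The second claim follows from Lemma 9(3) and Definition 3, by taking the infimum over $g$.

For the first claim, let $g_q$ have order at most $q$ and error arbitrarily close to $\epsilon_q$. Choose $i$ with $4^i\le M<4^{i+1}$, and write
$$f=g_1+\sum_{j=1}^i(g_{2^j}-g_{2^{j-1}})+(f-g_{2^i}).$$
By Theorem 4(1), a function $h$ of order at most $q$ has $|\Gamma(H_h)|\le2\min(q^2,M)\|h\|$. Hence
$$|\Gamma(H_f)|\le\sum_{j=1}^i4^{j+1}\epsilon_{2^{j-1}}+2M\epsilon_{2^i}\le16\sum_{j=0}^i4^j\epsilon_{2^j}.$$
The integers in $(2^{j-1},2^j]$ sum to at least $\frac384^j$, and $\epsilon_q$ is nonincreasing in $q$. The right side is thus at most $\frac{128}3\sum_{q\le\sqrt M}q\epsilon_q$. ∎

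**Proof of Theorem 5-1.** Here $\tilde f=f$ by Lemma 11. Take expectations in (1) at $x=\hat x$. Lemma 13 bounds each of the $M$ summands, and Lemma 14 bounds the last term. This gives the first inequality.

If $kd\le s$, Lemma 13 applies to every union of $k$ groups, so $\mathbb E[H_f(k)-H_f(0)]\le CP^s\bar\rho_s$. The expression in (6) vanishes on affine functions. Applying (6) to $H_{f-g}$ for additive $g$ therefore gives
$$f(x_*)-f(\hat x)\le\frac Mk\big(H_f(k)-H_f(0)\big)+\frac{2M}k\epsilon_1(f,\pi).$$
Taking expectations gives the second inequality. ∎

**Proof of Theorem 5-2.** Fix $\pi$. If $\bar\rho_d>L$, then $S_T\le DL\le dM\bar\rho_d$ and we are done.

Otherwise, consider the run with $s=P=d$, and put $B=\sum_{q\le\sqrt M}q\epsilon_q(f,\pi)$. By Lemma 11, the map $h\mapsto\tilde h$ has norm at most $5/3$, does not increase order, and fixes additive functions. Hence
$$\|f-\tilde f\|\le\tfrac83\epsilon_1(f,\pi),\qquad\epsilon_q(\tilde f,\pi)\le\tfrac53\epsilon_q(f,\pi).$$
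Apply (1) to $\tilde f$, keeping the same point $x_*$. By Lemmas 13 and 14, this run has regret at most
$$\big(\tfrac{16}3+\tfrac53\cdot43\big)B+CM\bar\rho_d\le80B+CM\bar\rho_d.$$
Replacing $T$ by $T'$ affects only $C$. The final selection loses at most $2\bar d\eta/\sqrt{T'}$ in expectation, which is at most $C\bar\rho_d$ because $\bar\rho_d\le L$. ∎

### B.3 Statistical Lower Bounds

In this subsection and the next, $K$ is a new integer parameter. Divide the domain of each group into $m=K^d$ equal cells. In each cell place a rescaled copy of the bump $\prod_{i=1}^d(4u_i(1-u_i))^{\lceil\nu\rceil+1}$, extended by zero. It takes values in $[0,1]$ and equals one at the centre of the cell.

Consider a combination of the bumps of one group with coefficients in $[-1,1]$. Its derivatives of order $i\le\lceil\nu\rceil$ are $O(K^i)$, so it satisfies Assumption 1 with constant $O(K^\nu)$.

Let $\zeta=(\zeta_1,\dots,\zeta_M)$ be independent uniform cells, one for each group. Let $\beta_j(x)$ be the bump in cell $\zeta_j$ of group $j$. We use Pinsker's inequality together with the chain rule: the divergence from the law of a run under $f_0$ to its law under $f$ is
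$$\mathrm{KL}=\frac1{2\eta^2}\,\mathbb E_{f_0}\sum_t\big(f(x_t)-f_0(x_t)\big)^2,$$
where $x_t$ now denotes the $t$th query.

**Proof of Theorem 6-1.** Take $K=\lceil2(L/\rho_d)^{1/\nu}\rceil$ and $f=\Delta\sum_j\beta_j$ with $\Delta=cLK^{-\nu}$. For small $c$, Assumption 1 holds, and $\Delta\asymp\rho_d$.

Let $f_0$ be $f$ with its $j$th term removed. Under $f_0$ the run is independent of $\zeta_j$. So $\hat x$ lies in cell $\zeta_j$ with probability at most $1/m\le1/2$, and the average divergence to $f$ is at most $T\Delta^2/(2\eta^2m)\le c^2\sigma^2/\eta^2$. For small $c$, the probability that $\hat x$ lies in cell $\zeta_j$ under $f$ is therefore at most $3/4$. Summing over $j$, the average regret is at least $M\Delta/4$. ∎

**Proof of Theorem 6-2.** We prove (4) with $\Gamma(H)$ in place of $A(M,p,k)$, for any admissible $H$ with $\Gamma(H)\ge0$. Let $\alpha_r$ be its coefficients, and take $K=\lfloor c\tau^{-1/\nu}\rfloor$. If $K<2$, the claim is trivial for large $C$. Otherwise $m\asymp\tau^{-d/\nu}$. Define
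$$v_j(x)=\beta_j(x)-\mathbb E_\zeta\beta_j(x),\qquad\Psi_H=\sum_{r\ge2}\alpha_re_r(v),\qquad f_\zeta=\frac{\epsilon\,\Psi_H}{1+C_1/m}.$$

*Membership in the class.* The function $f_\zeta$ has order at most $p$. The bumps of a group have disjoint supports, so $|v_j-\beta_j|\le1/m$ and $|v_j|\le1$. Consequently
$$\Big\|\Psi_H-\sum_{r\ge2}\alpha_re_r(\beta)\Big\|\le C_1/m.\tag{8}$$
The function $\alpha_0+\alpha_1e_1(\beta)$ is additive. By Lemma 9(1), $\Psi_H$ is thus within $1+C_1/m$ of an additive function, and $\epsilon_1(f_\zeta,\pi)\le\epsilon$.

With the other groups fixed, $f_\zeta$ is affine in $v_j$ with slope at most $C_1\epsilon/M$ in absolute value. Its smoothness constant is therefore $O(\epsilon K^\nu/M)$, which is at most $L$ for small $c$.

*The optimum.* Evaluating (8) where all $\beta_j=1$ gives $\max\Psi_H\ge\Gamma(H)-C_1/m$.

*The information.* For each fixed $x$, the $v_j(x)$ are independent and centred, with variance at most $1/m$. Distinct monomials in $v$ are therefore orthogonal. Since $\alpha_r=0$ for $2\le r\le k$,
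$$\mathbb E_\zeta f_\zeta(x)=0,\qquad\mathbb E_\zeta f_\zeta(x)^2\le\epsilon^2\sum_{r>k}\frac{\alpha_r^2}{m^r\binom Mr}\le\frac{C\epsilon^2}{(Mm)^{k+1}}.$$
Compare with $f_0=0$, under which the run is independent of $\zeta$. Under $f_0$, the mean of $f_\zeta(\hat x)$ is zero. The average divergence to $f_\zeta$ is at most $CT\epsilon^2/(\eta^2(Mm)^{k+1})$. As $\|f_\zeta\|\le C_1\epsilon$, Pinsker's and Jensen's inequalities give
$$\mathbb E_\zeta\mathbb E_{f_\zeta}f_\zeta(\hat x)\le C\epsilon\sqrt{\frac{T\epsilon^2}{\eta^2(Mm)^{k+1}}}.$$
Subtract this from the bound on the optimum, and substitute $\epsilon=\tau ML$ and $m\asymp\tau^{-d/\nu}$. This gives (4) on average over $\zeta$, and hence for some $\zeta$. ∎

**Proof of Theorem 6-3.** We may assume $t_1>0$. Let $Q$ be the largest even integer not exceeding $\sqrt M$. For even $q$ with $2\le q\le Q$, put $H_q(n)=\mathsf T_q(1-2n/M)$. Since $q\arcsin(M^{-1/2})\le\pi/2$,
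$$\Gamma(H_q)=2M\sin^2\big(q\arcsin M^{-1/2}\big)\ge8q^2/\pi^2.$$
Let $\mu_q=t_{q-1}-t_{q+1}$ for even $q<Q$, and let $\mu_Q=t_{Q-1}$. These weights are nonnegative and sum to $t_1$. Apply the previous construction with $k=1$, $p=Q$, $\epsilon=t_1$ and $H=t_1^{-1}\sum_q\mu_qH_q$.

The map $H\mapsto\Psi_H$ is linear. Each $\Psi_{H_q}$ has order at most $q$ and is within $1+C_1/m$ of an additive function. Thus $\epsilon_r(f_\zeta,\pi)\le\sum_{q>r}\mu_q\le t_r$ for every $r\ge1$.

Write $B=\sum_{q\le\sqrt M}qt_q$. Each $q\le\sqrt M$ belongs to $\{r,r+1,r+2\}$ for some odd $r<Q$, so $B\le6\sum_{r<Q,\ r\text{ odd}}rt_r$. Summation by parts then gives
$$t_1\Gamma(H)\ge\frac8{\pi^2}\sum_q\mu_qq^2=\frac{32}{\pi^2}\sum_{r<Q,\ r\text{ odd}}rt_r\ge0.54\,B.$$
For small $c_M$, the two error terms in (4) sum to at most $0.04$. Since $t_1\le B$, the regret is at least $B/2$. ∎

**Proof of Corollary 7.** The hypotheses force $T\ge\sigma^2/L^2$ eventually, and $\tau\to0$. The last term inside the parentheses of (4) equals
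$$CM^{(1-k)/2}\Big(\frac{\epsilon}{M\rho_{(k+1)d}}\Big)^{1+(k+1)d/(2\nu)},$$
which tends to zero (take $k=1$ in part 1). This proves all the lower bounds.

The upper bound in part 1 is Theorem 5(1) with $s=d$ and $P=pd$. The upper bound for $p=M$ in part 2 is Theorem 5(1) with $s=kd$ and $P=D$.

It remains to prove the bound $2A$, where $A=A(M,p,k)$. Give the polynomials of degree at most $p$ on $\{0,\dots,M\}$ the supremum norm. On the subspace where $\alpha_r=0$ for $2\le r\le k$, the functional $\Gamma$ has norm $A$. By the Hahn–Banach theorem it has an extension $\Gamma'$ of the same norm. The difference $\Gamma-\Gamma'$ is a combination of $\alpha_2,\dots,\alpha_k$. So $\Gamma'$ vanishes on affine functions and has the form
$$\Gamma'(H)=H(M)-\sum_{n\le k}c_nH(n).$$

Suppose first that $\pi$ is known, and form $H_f$ from the origin and an arbitrary point $x'$. Then $|f(x')-\sum_{n\le k}c_nH_f(n)|\le A\epsilon$. The sum uses only values of $f$ on finitely many slices of dimension $kd$ through the origin.

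On each such slice, take the product of the interpolation nodes of Section 4.1 with $s=kd$, average repeated queries at these nodes, and interpolate. The interpolation bound and the bound on the maximum of Gaussian variables give expected uniform error $O(\bar\rho_{kd})=o(\epsilon)$. We thus estimate $f$ everywhere to within $A\epsilon+o(\epsilon)$. A near-maximiser of the estimate has regret at most $2A\epsilon+o(\epsilon)$.

Since $M$ and $d$ are fixed, we can do this for every decomposition and select among the outputs by repeated queries. The selection costs $O(\eta/\sqrt T)=o(\epsilon)$. ∎

### B.4 The Computational Lower Bound

**Proof of Theorem 8.** The upper bound follows from Theorems 4(1) and 5(1) with $s=d$ and $P=pd$, because a polynomial budget makes $CP^sM\bar\rho_d\le\delta\epsilon$.

For the lower bound, assume $\delta<a_p$. Take a graph on $n$ vertices with $\pm1$ adjacency matrix $Y$. Split the vertices into $M=\lfloor n^{1/4}\rfloor$ parts of nearly equal size. Set $K=n$, and assign the vertices of part $j$ to distinct cells of group $j$.

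For a point $x$, let $\iota_j$ be the vertex assigned to the cell containing its $j$th group, and let $\beta_j$ be the value of that cell's bump. If the cell has no vertex, put $\beta_j=0$ and let $\iota_j$ be any fixed vertex of part $j$. Write $\phi(u)=\mathsf T_p(1-2u)=\sum_r\alpha_ru^r$ and $\epsilon_0=n^{-\lceil\nu\rceil-1}$, and define
$$F_r=\frac1M\sum_i\beta_i\Big(\frac1M\sum_{j\ne i}\beta_jY_{\iota_i\iota_j}\Big)^{r-1},\qquad f=\epsilon_0\sum_{r=2}^p\alpha_rF_r.$$

This function can be evaluated in polynomial time and has order at most $p$. As a function of one group, it is a constant plus, in each cell, a polynomial in the bump with no constant term and coefficients $O(\epsilon_0)$. Its smoothness constant is $O(\epsilon_0n^\nu)$, which is at most $D^{-1/2}$ for large $n$.

Let $\mathcal C$ be the planted clique, with $\mathcal C=\emptyset$ under the null hypothesis. Put
$$u(x)=\frac1M\sum_j\beta_j\mathbf 1\{\iota_j\in\mathcal C\}.$$
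This is an additive function with values in $[0,1]$.

For a fixed choice of $\iota_1,\dots,\iota_M$, let $E$ be the matrix $(Y_{\iota_i\iota_j})$ with its diagonal and its entries inside $\mathcal C$ set to zero. Given $\mathcal C$, its entries above the diagonal are independent, centred and bounded by one. Such a symmetric matrix satisfies $\|E\|_{\rm op}\le C(\sqrt M+t)$ with probability at least $1-4e^{-t^2}$ (Vershynin, 2018, Corollary 4.4.8). There are at most $n^M$ choices of $\iota$. So, with probability tending to one, $\|E\|_{\rm op}\le C\sqrt{M\log n}$ for all of them.

The inner average in $F_r$ equals $\mathbf 1\{\iota_i\in\mathcal C\}(u-\beta_i/M)+(E\beta)_i/M$. By Cauchy–Schwarz, $\sum_i|(E\beta)_i|\le M\|E\|_{\rm op}$. Hence $|F_r-u^r|\le r(\|E\|_{\rm op}+1)/M=o(1)$ for $2\le r\le p$, and uniformly in $x$,
$$f=\epsilon_0\big(\phi(u)-\phi(0)-\phi'(0)u+o(1)\big).$$

Under the null hypothesis $u=0$, so $\|f\|=o(\epsilon_0)$. Under the planted hypothesis, $\epsilon_1(f,\pi)\le(1+o(1))\epsilon_0$. Also, every part meets $\mathcal C$ except with probability at most $M\exp(-n^{1/3}/(2M))=o(1)$. Then $u=1$ is attained, and Lemma 10 gives $\max f\ge(a_p-o(1))\epsilon_0$.

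Suppose an algorithm as in the theorem exists, and run it with $\epsilon=(1+\delta/(4a_p))\epsilon_0$. On all but a vanishing fraction of planted graphs, $f\in\mathcal F$ and so $\mathbb Ef(\hat x)\ge\delta\epsilon_0/2$. Since $\|f\|=O(\epsilon_0)$, the event $f(\hat x)\ge\delta\epsilon_0/4$ has probability bounded away from zero.

Repeat the algorithm $n$ times, stopping any run which exceeds its time bound, and declare that a clique is present if this event ever occurs. This test runs in polynomial time, and both of its error probabilities tend to zero. That contradicts the planted clique hypothesis. ∎
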